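# The Price of Unknown Change-Points in Cascading Bandits, With and Without Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

In a piecewise-stationary cascading bandit, an agent shows $K$ of $L$ items in each of $T$ time slots, and the user's preferences change at up to $N-1$ unknown times. The known rate $\sqrt{NLT}$ is unavoidable even when these times are announced, so it does not say what it costs to find them. We determine that cost up to logarithmic factors. First, the algorithm `Replay-CascadeUCB` attains a gap-dependent bound for known change-points plus $\widetilde O(\sqrt{NLT/K})$, with no assumption on the size or spacing of the changes. The additional term is necessary. Second, suppose that each change is accompanied by independent noise of width $\sigma$ in the attraction probabilities. For $2\le K\le L/2$, $2\le N\le T$ and $\sigma\le 1/(32K)$, the minimax regret is

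$$\widetilde\Theta\left(\min\Big\{T,\sqrt{NLT},\frac{NL}{K\sigma}\Big\}+\min\Big\{T,\sqrt{\frac{NLT}{K}},\frac{N}{K^{3/2}\sigma^2}\Big\}\right).$$

The first term is the minimax regret with announced change-points. Thus any fixed amount of noise makes the regret polylogarithmic in $T$, and $\sigma\approx1/(L\sqrt K)$ is the threshold above which announcements are worth only logarithmic factors at every horizon. The upper bounds hold against adaptive adversaries, and the lower bounds use oblivious ones.

## 1 Introduction

The cascade model (Craswell et al., 2008) describes a user who reads a ranked list from the top and clicks the first attractive item. Learning the best list from such clicks is the cascading bandit (CB) problem (Kveton et al., 2015). With fixed preferences its minimax regret is $\widetilde\Theta(\sqrt{LT})$ (Vial et al., 2022).

Li and de Rijke (2019) allowed preferences to change abruptly. Wang et al. (2019) then combined a change-point detector with forced uniform exploration. For sufficiently long segments they proved the bound

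$$O\left(\frac{N(L-K)\log T}{\Delta_{\rm opt}}+\frac{\sqrt{NLT\log T}}{\Delta_{\rm change}^2}\right),\tag{1}$$

where $\Delta_{\rm opt}$ is the smallest gap and $\Delta_{\rm change}$ the smallest change. They also gave an $\Omega(\sqrt{NLT})$ lower bound, with a constant that decays exponentially in $K$.

These two square roots have different causes. The one in (1) pays for detecting changes. The one in the lower bound pays for relearning on segments with known endpoints. Meanwhile, the experiments of Wang et al. come close to an oracle that is told the change-points. This leaves two questions. How much does detection really cost, and when can forced exploration be switched off?

Existing work on non-stationary bandits offers partial answers. Detector-based analyses assume well-separated changes (Besson et al., 2022; Gerogiannis et al., 2026). Randomized multi-scale replays remove that assumption and target worst-case rates (Auer et al., 2019; Chen et al., 2021; Wei and Luo, 2021). A change in an unplayed arm forces regret of order $\sqrt T$ (Garivier and Moulines, 2011). Logarithmic regret is possible if all arms change together, under separation and detectability conditions (Mukherjee and Maillard, 2019).

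To interpolate between the last two situations we use smoothed analysis (Spielman and Teng, 2004), in which an adversary's choices are slightly perturbed. Kannan et al. (2018) used this approach to show that perturbed contexts can replace exploration in stationary bandits. Our contributions are the following.

1. **The worst-case price of detection.** Up to logarithms, we replace (1) by $NL+N(L-K)/(K\Delta_{\rm opt})+\sqrt{NLT/K}$, for arbitrary changes. Longer lists make detection cheaper, although they do not reduce the worst-case cost of learning.
2. **Polylogarithmic regret under smoothing.** A second algorithm uses forced exploration only during a warm-up after each restart. Afterwards it tests the $K$ items of a good list jointly. It does not need to know $N$.
3. **Matching lower bounds.** We obtain the smoothed minimax regret in all five parameters $N,L,K,T,\sigma$. To our knowledge, this is the first such characterization for a piecewise-stationary bandit.

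Section 2 gives the model, Section 3 the algorithms, and Section 4 the results. Section 5 concludes. The detailed proofs are in the appendices.

## 2 Problem Formulation

### 2.1 Cascade Model and Cascading Bandits

Let $1\le K<L$ and $T\ge2$. In slot $t$ the agent displays an ordered list $A_t$ of $K$ items from $\{1,\dots,L\}$. Each item $\ell$ is independently attractive with probability $w_t(\ell)$. The user clicks the first attractive item in the list, if there is one. The agent observes the items up to and including the click, and observes all $K$ if there is no click.

For a vector $w$, fix a set $A^*$ of $K$ most attractive items. The gap of a list and the regret of a policy are

$$g(A,w)=\prod_{a\in A}(1-w(a))-\prod_{a\in A^*}(1-w(a)),\qquad \mathcal R(T)=\mathbb E\sum_{t=1}^Tg(A_t,w_t).$$

For $a\notin A^*$, put $\Delta_a=\min_{b\in A^*}w(b)-w(a)$.

### 2.2 Piecewise-Stationary and Smoothed Environments

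The horizon consists of at most $N\le T$ segments, and $w_t=w^i$ on segment $i$. Before each slot, an adversary who has seen the entire past may open a new segment. The adversary is *oblivious* if its choices do not depend on the interaction.

**Definition 1.** An adversary is *$\sigma$-smooth* if, whenever it opens a segment (including the first), it chooses $L$ densities on $[0,1]$ bounded by $1/\sigma$, and the coordinates of the new vector are drawn independently from them. The case $\sigma=0$ imposes no restriction.

For example, the adversary may choose an interval of width $\sigma$ for each item, from which the attraction probability is drawn uniformly. Segments may be arbitrarily short.

Throughout, $x/0=\infty$ and

$$\beta=\lceil C_0\log(LT)\rceil,\qquad \kappa=16\beta/K,$$

where $C_0$ is a sufficiently large universal constant. The letters $C,c$ denote positive universal constants that do not depend on $C_0$. A tilde hides powers of $\beta$.

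## 3 Algorithms

### 3.1 Passes and Confidence Bounds

The order of a list affects the feedback but not the reward. A *pass* on a set $A$ of $K$ items displays $A$ repeatedly, placing first the items not yet observed in the pass, until all have been observed. It returns the first observation of each item. Only the last slot of a pass can lack a click.

A *record* $X$ is a sequence of samples of one item. Define

$$\operatorname{up}(X)=\min\big(\sqrt{\hat\mu}+\sqrt{\beta/s}\big),\qquad \operatorname{lo}(X)=\max\big(\sqrt{\hat\mu}-\sqrt{\beta/s}\big).$$

Here the minimum and maximum range over all windows of consecutive samples in $X$, with length $s$ and mean $\hat\mu$. An empty record has $\operatorname{up}=\infty$ and $\operatorname{lo}=-\infty$.

These are confidence bounds for $\sqrt{w(\ell)}$, and the square root makes them sensitive to small variances. The event $\operatorname{lo}>\operatorname{up}$ signals a change, as in the scan test of Mukherjee and Maillard (2019).

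### 3.2 The Replay-Based Algorithm

Let $\bar m$ be the least power of two with $\bar m\ge T$. Set

$$\mathcal M=\{1,2,4,\dots,\bar m\},\qquad c_m=\min\{m/K,\sqrt{m/K}\}.$$

**Algorithm 1: `Replay-CascadeUCB`$(\lambda)$.** Start with an empty main record $X_\ell$ for every item, and repeat:

1. Independently for each item $\ell$ and each $m\in\mathcal M$, with probability $\min\{1,\lambda/c_m\}$, open a *replay* of length $m$. This is an additional record for $\ell$, initially empty.
2. Let the index $I(\ell)$ be the largest of $\operatorname{up}(X_\ell)$ and the numbers $\min\{\sqrt\kappa,\operatorname{up}(Y)\}$ over open replays $Y$ of $\ell$.
3. Make a pass on $K$ items with the largest indices.
4. Append each sample to its item's main record and open replays. Close every replay that has reached its length.
5. If $\operatorname{lo}(X_\ell)>\operatorname{up}(X_\ell)$ for some $\ell$, *restart*: empty all main records and close all replays.

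Random replays at several scales come from the work cited in Section 1. Ours act on single items and compete for positions through the index. Their duration is counted in displays of the item.

### 3.3 The Identity Test

Let $S$ be a set of at most $K$ items, $q\in[0,4\kappa]^S$ a reference vector, and $u\ge\sqrt K$ an integer. Put $r_u=(\sqrt K\kappa/u)^{1/2}$.

The *identity test at scale $u$* takes $2\beta u$ passes on a set containing $S$ and splits them into $\beta$ groups of $2u$. In each group it computes

$$Z=\sum_{a\in S}(\hat w'(a)-q(a))(\hat w''(a)-q(a)),$$

where $\hat w'$ and $\hat w''$ are the means of the two halves. It rejects if $Z>21r_u^2$ in more than half of the groups.

This is a standard type of statistic from high-dimensional testing (see Chen and Qin, 2010). The saving of $\sqrt K$ from testing jointly is familiar from uniformity testing (Paninski, 2008).

### 3.4 The Algorithm for Smoothed Environments

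Set

$$u_j=2^j\Big\lceil\frac{\beta^2}{K^{3/2}\sigma^2}\Big\rceil,\qquad n_j=2^j\lceil25\beta\sqrt K\,u_0\rceil,\qquad B=\beta^4\big(L+\sqrt{Ln_0}\big).$$

**Algorithm 2: `Watch-CascadeUCB`$(\sigma)$.** Time is divided into *epochs*, each starting from scratch. An epoch consists of *blocks* $j=0,1,\dots$, and block $j$ has $n_j$ *frames*.

1. **Learning.** Each block runs a fresh copy of Algorithm 1, with $\lambda=(KLn_0)^{-1/2}$ if $j\le1$ and $\lambda=0$ otherwise. The copy makes one *learning pass* per frame and sees only those passes. At the end of block $j$, let $M_j$ be the set used in a uniformly random learning pass of that block.
2. **Probing.** Each frame of blocks $k+1,k+2,k+3$ also contains one pass on $M_k$, called a *probe*. At the end of block $k+1$, let $q_k$ be the mean of the probes of $M_k$, and let $S_k=\{a\in M_k:q_k(a)\le4\kappa\}$.
3. **Committing.** If $|S_k|<3K/4$, stop all other activity, display $M_k$ until a slot has no click, and end the epoch.
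4. **Watching.** For each $u\in\{u_0,\dots,u_k\}$, divide the probes of $M_k$ in blocks $k+2,k+3$ into consecutive batches of $2\beta u$. Test each completed batch against $(S_k,q_k)$ at scale $u$. A rejection ends the epoch.
5. **Guarding.** For $k=0,1$, over the frames in which $M_k$ is probed, count its clickless probes minus the clickless learning passes. End the epoch if this counter exceeds $B$.

Rules 4 and 5 are applied at the end of each frame.

## 4 Theoretical Results

For $\epsilon>0$, define the complexity of a stationary instance by

$$H_\epsilon(w)=L+\sum_{a\notin A^*:\ w(a)\le4\kappa}\min\Big\{\frac{w(a)}{\Delta_a},\frac1\epsilon\Big\}.$$

An oracle that knows the change-points can start Algorithm 1 afresh, with $\lambda=0$, on each segment. By Lemmas 1 and 2 in Appendix A, its regret is at most

$$3\epsilon T+C\beta^2\,\mathbb E\sum_iH_\epsilon(w^i).\tag{2}$$

### 4.1 Regret Upper Bound for `Replay-CascadeUCB`

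**Theorem 1.** With $\lambda=\sqrt{N/(KLT)}$, against every adversary and for every $\epsilon>0$, Algorithm 1 satisfies

$$\mathcal R(T)\le\underbrace{3\epsilon T+C\beta^3\,\mathbb E\sum_iH_\epsilon(w^i)}_{(a)}+\underbrace{C\beta^3\sqrt{NLT/K}}_{(b)}.$$

*Proof.* See Appendix A. ∎

Term (a) is the oracle bound (2), up to one logarithm. Term (b) pays for the replays and for the time until a useful replay is opened. The saving in $K$ comes from the global restart. If many items are underestimated, regret accumulates faster, but catching any one of them is enough.

**Corollary 1.** Algorithm 1 has regret $\widetilde O(\sqrt{NLT})$. For fixed vectors $w^i$ with optimal sets $A_i^*$ and gaps $\Delta^i_a$, it also has regret

$$\widetilde O\Big(NL+\sum_i\sum_{a\notin A_i^*}\frac1{K\Delta_a^i}+\sqrt{NLT/K}\Big).$$

*Proof.* The first bound is trivial if $NL>T$. Otherwise take $\epsilon=\sqrt{NL/T}$ and use $H_\epsilon\le L+L/\epsilon$. For the second, take $\epsilon=1/T$ and use $4\kappa=64\beta/K$. ∎

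We claim no novelty for the first of these two rates.

### 4.2 Regret Upper Bound for `Watch-CascadeUCB`

**Theorem 2.** Let $K\ge2$ and $0<\sigma\le1/K$. Against every $\sigma$-smooth adversary, Algorithm 2 satisfies

$$\mathcal R(T)\le C\beta^7N\Big(\frac L{K\sigma}+\frac1{K^{3/2}\sigma^2}\Big).$$

*Proof.* See Appendix B. ∎

After the first two blocks, every change meets a reference that was fixed before the new vector was drawn. Smoothness makes the new vector unlikely to be close to that reference, even if the reference mixes data from earlier segments. This is why no separation assumption is needed. Replays and the guard handle changes in the first two blocks.

### 4.3 Minimax Regret Lower Bounds

Define

$$\mathsf{Learn}=\min\Big\{T,\sqrt{NLT},\frac{NL}{K\sigma}\Big\},\qquad \mathsf{Detect}=\min\Big\{T,\sqrt{\frac{NLT}K},\frac N{K^{3/2}\sigma^2}\Big\}.$$

**Theorem 3.** Let $K\le L/2$, $2\le N\le T$ and $0\le\sigma\le1/(32K)$.

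(a) Some oblivious $\sigma$-smooth adversary forces every policy to have regret at least $c\,\mathsf{Learn}$, even if the change-points are announced.

(b) Some oblivious $\sigma$-smooth adversary forces every policy to have regret at least $c\,\mathsf{Detect}$. For $\sigma=0$, it uses only vectors with $H_\epsilon\le3L$ for all $\epsilon$.

*Proof.* See Appendix C. ∎

On the instances in (b) with $\sigma=0$, the oracle has regret $\widetilde O(NL)$. Hence term (b) of Theorem 1 is necessary, up to logarithms.

**Corollary 2 (smoothed minimax regret).** Under the conditions of Theorem 3 and for $K\ge2$, the minimax regret against $\sigma$-smooth adversaries is $\widetilde\Theta(\mathsf{Learn}+\mathsf{Detect})$. With announced change-points it is $\widetilde\Theta(\mathsf{Learn})$. Both statements hold for oblivious and for adaptive adversaries.

*Proof.* Theorem 3 gives the lower bounds. If $NL\ge T$, then $\mathsf{Learn}=T$ and the upper bounds are trivial. Otherwise $T$ can be removed from both minima.

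If $\sqrt{NLT}\le NL/(K\sigma)$, use Corollary 1. In the remaining case, Lemma 4 in Appendix B gives $\mathbb E\sum_iH_{1/T}(w^i)=\widetilde O(NL/(K\sigma))$. Use (2) for announced change-points, and the better of Theorems 1 and 2 otherwise. ∎

### 4.4 Discussion

Write $n=T/N$ and $s=K\sigma$. If $\sigma<1/(L\sqrt K)$, Corollary 2 gives five regimes.

| Average segment length $n$ | Regret per segment, up to logarithms |
|---|---|
| up to $L$ | $n$ |
| $L$ to $L/s^2$ | $\sqrt{nL}$ |
| $L/s^2$ to $KL/s^2$ | $L/s$ |
| $KL/s^2$ to $K^2/(Ls^4)$ | $\sqrt{nL/K}$ |
| above $K^2/(Ls^4)$ | $\sqrt K/s^2$ |

Detection dominates only in the last two rows. In the last row, not knowing the change-points multiplies the regret by $1/(\sigma L\sqrt K)$, up to logarithms.

If $\sigma\ge1/(L\sqrt K)$, then $\mathsf{Detect}\le\mathsf{Learn}$ and the third row extends to all longer horizons. For a large catalog, very little noise therefore suffices to match the oracle's minimax rate.

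For $\sigma>1/K$, Theorem 2 with parameter $1/K$ still gives regret $\widetilde O(NL)$. We do not claim a matching lower bound in that range.

## 5 Conclusion

The cost of piecewise stationarity in CB separates into learning and detection, which depend differently on the list length. Detection costs $\widetilde\Theta(\sqrt{NLT/K})$ in the worst case over long horizons, and smoothing caps it at $\widetilde\Theta(N/(K^{3/2}\sigma^2))$.

The results are theoretical, and we have not optimized constants or logarithms. Algorithm 1 is tuned with $N$ and Algorithm 2 with $\sigma$. The smoothed characterization does not cover $K=1$, $K>L/2$, or noise that affects only some items.

## References

- Auer, P., Gajane, P., and Ortner, R. (2019). Adaptively tracking the best bandit arm with an unknown number of distribution changes. *COLT*.
- Besson, L., Kaufmann, E., Maillard, O.-A., and Seznec, J. (2022). Efficient change-point detection for tackling piecewise-stationary bandits. *JMLR*.
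- Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. *Annals of Statistics*.
- Chen, W., Wang, L., Zhao, H., and Zheng, K. (2021). Combinatorial semi-bandit in the non-stationary environment. *UAI*.
- Craswell, N., Zoeter, O., Taylor, M., and Ramsey, B. (2008). An experimental comparison of click position-bias models. *WSDM*.
- Garivier, A. and Moulines, E. (2011). On upper-confidence bound policies for switching bandit problems. *ALT*.
- Gerogiannis, A., Huang, Y.-H., Bose, S., and Veeravalli, V. V. (2026). Detection augmented learning in non-stationary bandit environments. arXiv:2610.25782.
- Kannan, S., Morgenstern, J., Roth, A., Waggoner, B., and Wu, Z. S. (2018). A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. *NeurIPS*.
- Kveton, B., Szepesvári, C., Wen, Z., and Ashkan, A. (2015). Cascading bandits: Learning to rank in the cascade model. *ICML*.
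- Lattimore, T., Kveton, B., Li, S., and Szepesvári, C. (2018). TopRank: A practical algorithm for online stochastic ranking. *NeurIPS*.
- Li, C. and de Rijke, M. (2019). Cascading non-stationary bandits: Online learning to rank in the non-stationary cascade model. *IJCAI*.
- Mukherjee, S. and Maillard, O.-A. (2019). Distribution-dependent and time-uniform bounds for piecewise i.i.d bandits. arXiv:1905.13159.
- Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*.
- Spielman, D. A. and Teng, S.-H. (2004). Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM*.
- Vial, D., Sanghavi, S., Shakkottai, S., and Srikant, R. (2022). Minimax regret for cascading bandits. *NeurIPS*.
- Wang, L., Zhou, H., Li, B., Varshney, L. R., and Zhao, Z. (2019). Nearly optimal algorithms for piecewise-stationary cascading bandits. arXiv:1909.05886.
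- Wei, C.-Y. and Luo, H. (2021). Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. *COLT*.

# Appendices

## A Detailed Proof of Theorem 1

### A.1 Proofs of Auxiliary Lemmas

For a pass on $A$ begun under the vector $w$, put $W=\sum_{a\in A}w(a)$ and define its *loss* as $(1+W)g(A,w)$. Match $A\setminus A^*$ arbitrarily with $A^*\setminus A$. For a matched pair $(a,b)$, write $\gamma=w(b)-w(a)\ge\Delta_a$.

**Lemma 1.** The expected regret incurred during passes is at most $N$ plus their expected total loss. For every pass and every $\epsilon>0$,

$$\text{loss}\le\min\{1,2e^{-W/2}\},\tag{3}$$

$$\text{loss}\le3\epsilon+3\sum_{(a,b):\ \gamma>\epsilon w(a)}\gamma,\tag{4}$$

$$\text{loss}\le3\beta\,g(A,w)+2e^{-\beta}.\tag{5}$$

*Proof.* Every slot of a pass except the last ends with a click on a newly observed item. So the expected number of its slots in the segment where it begins is at most $1+W$. If a change occurs during a pass, the rest of the pass has at most one clickless slot. Since $g$ is at most the probability of no click, this remainder has expected regret at most one. This proves the first claim.

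The bound $g\le e^{-W}$ gives (3). Distinguishing $W\le2\beta$ from $W>2\beta$ gives (5).

For (4), swap the matched pairs one at a time. Each swap lowers the probability of no click by $\gamma$ times the product of $1-w$ over the other $K-1$ items. Their attraction probabilities sum to at least $W-1$, so $g\le e^{1-W}\sum\gamma$. Pairs with $\gamma\le\epsilon w(a)$ contribute at most $\epsilon W$ to this sum. Finally, $(1+W)e^{1-W}\le3$ and $W(1+W)e^{1-W}\le3$. ∎

**Lemma 2.** Run Algorithm 1 between two stopping times, possibly interleaved with slots that it ignores, and condition on the past at its start. Let $n$ be its expected number of passes and $\mathcal I$ the set of segments they meet. Its expected total loss is at most

$$3\epsilon n+C\beta^2\lambda Ln+C\beta^3\,\mathbb E\sum_{i\in\mathcal I}\Big(H_\epsilon(w^i)+\frac1{K\lambda}\Big).$$

If $\lambda=0$, then given the vector $w$ of the first of these segments, the passes begun in that segment have expected loss at most $3\epsilon n+C\beta^2H_\epsilon(w)$.

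*Proof.*

**Step 1: the good event.** For each segment and item, draw a hidden stack of $2T$ independent samples when the run reaches that segment. The samples returned by its passes are read from these stacks in order.

Let $\mathcal E$ be the event that every window of every stack satisfies $|\sqrt{\hat\mu}-\sqrt\mu|\le\sqrt{\beta/s}$, where $\mu$ is the true mean. Chernoff's bound and $\mathrm{KL}(x,y)\ge(\sqrt x-\sqrt y)^2$ give $\mathbb P(\mathcal E^c)\le8LT^3e^{-\beta}\le1/T$. Thus $\mathcal E^c$ contributes at most one to the expected loss.

A pass cut by a change-point or by the end of the run has loss at most one. At most one such pass begins in each segment, and we set these passes aside.

A *stretch* is a maximal sequence of the remaining passes within one segment with no restart between them. On $\mathcal E$, a restart requires a record containing samples from two segments. Hence each segment has at most two stretches. They can begin only at the first pass begun in the segment and at the pass following the next restart. Both are stopping times.

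Fix a stretch with vector $w$, and put $v=\sqrt w$. On $\mathcal E$ we have two facts.

- **(F1)** A record of $\ell$ containing $s$ samples from the stretch has $\operatorname{up}\le v(\ell)+2\sqrt{\beta/s}$ and $\operatorname{lo}\ge v(\ell)-2\sqrt{\beta/s}$.
- **(F2)** A record of $\ell$ containing only samples from the stretch has $\operatorname{up}\ge v(\ell)$.

At the start of a pass, let $\theta$ be the smallest index of a displayed item. For each displayed item $a$, let $s_a$ be the least number of samples from the stretch held by any of its current records. By (F1),

$$\theta\le I(a)\le v(a)+2\sqrt{\beta/s_a}.\tag{6}$$

Assign the display to a record attaining $s_a$, preferring the main record in a tie. A replay is then assigned displays only in the stretch in which it was opened. Within a stretch, each record is assigned at most one display for each value of $s_a$. For a replay of length $m$ we have $s_a<m$.

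**Step 2: passes with $\theta\ge\sqrt\kappa$.** If at least $K/2$ displayed items have $w(a)\ge\kappa/4$, then $W\ge2\beta$ and the loss is at most $2e^{-\beta}$.

Otherwise, (6) shows that at least $K/2$ displayed items have $s_a<16\beta/\kappa=K$. Charging $2/K$ to each of these displays covers the loss. A main record pays at most $2$ per stretch, and a replay of length $m$ pays at most $2c_m$.

**Step 3: overestimated items.** From now on $\theta<\sqrt\kappa$. By (4), it remains to sum $\gamma$ over pairs with $\gamma>\epsilon w(a)$. Put $d=v(b)-v(a)$ and

$$h_a=1+\mathbb I\{w(a)\le4\kappa\}\min\{w(a)/\Delta_a,1/\epsilon\}.$$

Then $\sum_{a\notin A^*}h_a\le H_\epsilon(w)$. Since $\gamma/d^2=(v(a)+v(b))^2/\gamma\le2+4w(a)/\gamma$,

$$\gamma\le4h_ad^2\qquad\text{whenever }w(a)\le4\kappa.\tag{7}$$

Call a pair *high* if $\theta\ge(v(a)+v(b))/2$, and *low* otherwise. A high pair has $v(a)+v(b)<2\sqrt\kappa$, and (6) gives $d\le4\sqrt{\beta/s_a}$. Therefore

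$$\gamma\le\min\Big\{1,\frac{64\beta h_a}{s_a}\Big\}\qquad\text{and}\qquad\gamma\le\min\Big\{\frac{64\beta}K,\frac{32\beta}{\sqrt{Ks_a}}\Big\}.$$

Summing the first bound over $s_a\le T$, the main record of $a$ pays at most $C\beta^2h_a$ per stretch. Summing the second over $s_a<m$, a replay pays at most $C\beta c_m$.

The expected sum of $c_m$ over all opened replays is at most $\lambda Ln|\mathcal M|$. So the replay charges in Steps 2 and 3 total at most $C\beta^2\lambda Ln$ in expectation.

**Step 4: classes of underestimated items.** At the start of the stretch, take each $b\in A^*$ and feed the next $T$ entries of its stack to a copy of $X_b$. Let $k_b$ be the number fed when $\operatorname{lo}>\operatorname{up}$ first holds. The *class* of $b$ is the least $m\in\mathcal M$ with $m\ge k_b$. If there is no crossing, put $k_b=T+1$ and give $b$ class $\bar m$.

The classes depend only on the past and the stacks. In particular, they are independent of the replay coins tossed during the stretch.

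Consider a low pair whose item $b$ has class $m$, and put $D=v(b)-\operatorname{up}(X_b)$. Since $b$ is not displayed, $\operatorname{up}(X_b)\le\theta$. Hence

$$v(b)>\theta,\qquad d\le2D,\qquad v(b)\le\sqrt\kappa+D.$$

We claim that $D^2\le8\beta/m$. For $m=1$ this follows from $D\le1$. For $m\ge2$ we have $k_b-1\ge m/2$. The item has received at most $k_b-1$ samples in the stretch, and $\operatorname{up}$ never increases as samples are added. After $k_b-1$ samples, the copy satisfies

$$\operatorname{up}\ge\operatorname{lo}\ge v(b)-2\sqrt{\beta/(k_b-1)}.$$

This proves the claim.

We obtain two bounds on $\gamma$. First,

$$\gamma\le2d\,v(b)\le4D(\sqrt\kappa+D)\le\frac{C\beta}{Kc_m}.\tag{8}$$

Second,

$$\gamma\le16h_aD^2\le\frac{C\beta h_a}m.\tag{9}$$

For $w(a)\le4\kappa$, (9) follows from (7). Otherwise $v(b)>2\sqrt\kappa$, so $D\ge v(b)/2$ and $\gamma\le w(b)\le4D^2$.

**Step 5: the cost of low pairs.** Fix a class $m$ and order its items by decreasing $v$. Fix a power of two $j$ not exceeding the size of the class. Consider the passes with $\theta<\sqrt\kappa$ in which the number of class-$m$ items with $v>\theta$ lies in $[j,2j)$. Each such pass has fewer than $2j$ low pairs of this class.

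Wait until a replay of length $m$ is opened for one of the first $j$ items, say $b^*$. The expected number of passes before this happens is at most $c_m/(j\lambda)$. By (8), the pairs under consideration cost at most $C\beta/(K\lambda)$ in expectation during the wait.

While this replay is open, (F2) gives

$$I(b^*)\ge\min\{\sqrt\kappa,v(b^*)\}>\theta$$

in every pass under consideration. So $b^*$ is displayed in each of them. The stretch ends no later than the $m$th subsequent display of $b^*$, because either $k_{b^*}\le m$ or $m\ge T$. Hence there are at most $m$ such passes after the wait. By (9), their class-$m$ low pairs cost at most $C\beta H_\epsilon(w)$ in total.

There are at most $\beta^2$ choices of $(m,j)$. Low pairs therefore cost at most $C\beta^3(H_\epsilon(w)+1/(K\lambda))$ per stretch in expectation. Adding Steps 1–3 proves the first assertion.

In the first segment of the run, (F2) applies to every main record. No low pair occurs there, which proves the second assertion. ∎

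### A.2 Proof of Theorem 1

Apply Lemmas 1 and 2 with $n\le T$ and $|\mathcal I|\le N$. The chosen $\lambda$ gives $\lambda LT=N/(K\lambda)=\sqrt{NLT/K}$, and this quantity is at least $N$. ∎

## B Detailed Proof of Theorem 2

Since $\sigma\le1/K$, we have $u_0\ge\sqrt K$ and $n_0\ge K$. An epoch has at most $\beta$ blocks within the horizon.

### B.1 Proofs of Auxiliary Lemmas

**Lemma 3.** Suppose that the passes of an identity test at scale $u$ are generated by $w$. Let $x$ be the Euclidean distance between $w$ and $q$ on $S$. With probability at least $1-e^{-\beta/4}$, the test accepts if $x\le r_u$ and rejects if $x\ge100r_u$.

*Proof.* Put $r=r_u$ and $\xi=w-q$. Each half-mean has variance $\tau_a\le(4\kappa+|\xi_a|)/u$ in coordinate $a$. We have $\kappa/u\le r^2$, $K\kappa^2/u^2=r^4$ and $1/u\le r$. By independence, $\mathbb EZ=x^2$ and

$$\operatorname{Var}Z=\sum_{a\in S}(2\xi_a^2\tau_a+\tau_a^2)\le2rx^3+10r^2x^2+32r^4.$$

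For $x\le r$ this is at most $44r^4$. For $x\ge100r$ it is at most $0.022x^4$. In either case, Chebyshev's inequality shows that $Z$ is on the wrong side of $21r^2$ with probability at most $1/8$. Hoeffding's inequality bounds the error of the majority by $e^{-2\beta(3/8)^2}\le e^{-\beta/4}$. ∎

**Lemma 4.** For $0<\sigma\le1/K$, each new vector satisfies $\mathbb EH_{1/T}(w)\le C\beta^2L/(K\sigma)$, conditionally on the past.

*Proof.* Fix $a$ and condition on the chosen densities and the other coordinates. Let $y$ be the $K$th largest of those coordinates. If $a\notin A^*$, then $\Delta_a=y-w(a)$. The expected contribution of $a$ is therefore at most

$$\frac1\sigma\int_0^1\min\{4\kappa/x,T\}\,dx\le\frac{C\kappa\beta}\sigma.$$

Sum over $a$ and use $L\le L/(K\sigma)$. ∎

We next record a consequence of Lemma 2 with $\epsilon=\sqrt{L/n_0}$. The learning passes of block $0$ or block $1$ have expected loss at most

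$$C\beta^3(L+\sqrt{Ln_0})\,\mathbb E|\mathcal I|=(CB/\beta)\,\mathbb E|\mathcal I|.\tag{10}$$

**Lemma 5.** Given the past and the vector of a new segment, the expected number of epochs begun in that segment is at most $2$.

*Proof.* It suffices to show that an epoch run with a fixed vector $w$ ends within the horizon with probability at most $1/2$. The actual epoch can be coupled with such a run until the next change-point.

Except with probability $2K\beta e^{-\beta}$, every reference satisfies

$$|\sqrt{q_k(a)}-\sqrt{w(a)}|\le\sqrt{\beta/n_{k+1}}\le\sqrt\kappa.$$

If the algorithm commits with such a reference, more than $K/4$ items of $M_k$ have $w(a)\ge\kappa$. A clickless slot then occurs with probability at most $Te^{-4\beta}$.

On $S_k$, such a reference has $\sqrt{q_k}+\sqrt w\le5\sqrt\kappa$. Its squared distance from $w$ is at most $25K\kappa\beta/n_{k+1}\le r_{u_k}^2$. By Lemma 3, the probability of any rejection with an accurate reference is at most $2T\beta e^{-\beta/4}$.

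It remains to consider the guard for $k\in\{0,1\}$. The set $M_k$ is probed at most $14n_k$ times. Its counter is at most $14n_kg(M_k,w)$ plus a martingale of variance at most $28n_0$. Since $M_k$ is the set of a uniformly chosen learning pass, (10) bounds the expectation of the first term by $CB/\beta$. By the inequalities of Markov and Kolmogorov, the counter exceeds $B$ with probability at most $C/\beta+112n_0/B^2$.

For sufficiently large $C_0$, all these probabilities sum to at most $1/2$. ∎

Suppose that the first slot of a segment lies in block $j\ge2$ of an epoch. Call the passes begun in this segment during blocks $j,\dots,j+3$ of that epoch *exposed*.

**Lemma 6.** Each segment has at most $C\beta^2u_0$ exposed passes in expectation.

*Proof.* The pair $(S_{j-2},q_{j-2})$ is fixed before the new vector $w$ is drawn. Since the algorithm has not committed, $d=|S_{j-2}|\ge\lceil3K/4\rceil\ge2$. Let $x$ be the distance between $w$ and $q_{j-2}$ on this set.

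A $d$-dimensional ball of radius $\rho$ has volume at most $(2\pi e\rho^2/d)^{d/2}$. Also $r_{u_k}^2\le16K\sigma^2/(\beta2^k)$. Smoothness therefore gives, for large $C_0$,

$$\mathbb P(x<100r_{u_k})\le\Big(\frac C{\beta2^k}\Big)^{d/2}\le2^{-d-k}.\tag{11}$$

Let $k^*$ be the least $k\le j-2$ with $x\ge100r_{u_k}$, if one exists. Unless exposure ends earlier, a complete batch at this scale is collected within $4\beta u_{k^*}+1$ frames after the change. This is before the end of block $j+1$, so the test is still active. By Lemma 3, the probability that the batch is completed within the segment without rejection is at most $e^{-\beta/4}$.

If $k^*$ does not exist, exposure lasts at most $15n_j$ frames. Each frame has at most four passes. By (11), the expected number of exposed passes is at most

$$C\sum_{k=0}^{j-2}\beta u_k2^{-k}+Cn_j2^{-d-j}+Te^{-\beta/4}\le C\beta^2u_0.$$

The last step uses $n_0\le C\beta\sqrt K\,u_0$ and $\sqrt K\,2^{-d}\le C$. ∎

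### B.2 Proof of Theorem 2

By Lemma 5, there are at most $2N$ epochs in expectation. A commitment contains at most one clickless slot, so commitments contribute at most $2N$ to the regret. We bound the losses of the passes in four groups, which may overlap.

**Exposed passes.** By Lemma 6 and (3), their expected loss is at most $CN\beta^2u_0$.

**Learning passes in blocks 0 and 1.** There are at most $4N$ such blocks in expectation. They occupy disjoint time intervals, so the expected number of pairs consisting of such a block and a segment it meets is at most $5N$. By (10), the expected loss is at most $CNB$.

**Unexposed learning passes in blocks $k\ge2$ and unexposed probes of $M_k$ for $k\ge2$.** For such a learning pass, block $k$ began within the current segment. For such a probe, all of block $k$ lies within the current segment.

By Lemma 2, a block $k\ge2$ begun in segment $i$ has expected learning loss at most $C\beta^2H_{1/T}(w^i)$ in that segment. If the block also ends there, the probes of $M_k$ in that segment have at most $14$ times this expected loss. This follows from the uniform choice of $M_k$ and the bound $14n_k$ on the number of its probes.

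Given $w^i$, Lemma 5 shows that at most $3\beta$ blocks begin in segment $i$ in expectation. By Lemma 4, this group has expected loss at most $CN\beta^5L/(K\sigma)$.

**Probes of $M_0$ and $M_1$.** A pass is clickless exactly when its first slot is. In a frame with constant vector $w$ and learning set $A$, the two no-click probabilities entering the guard counter differ by $g(M_k,w)-g(A,w)$.

The counter never exceeds $B+1$, and at most $N$ frames are cut by a change-point or the horizon. Taking expectations of the final counters gives

$$\mathbb E\sum_{\text{probes of }M_0,M_1}g\ \le\ 2\,\mathbb E\sum_{\text{learning passes}}g+CNB.$$

The first three groups cover all learning passes, and $g$ is at most the loss. By (5), the fourth group therefore costs at most $C\beta$ times the sum of the preceding three bounds.

Lemma 1 now yields

$$\mathcal R(T)\le C\beta N\Big(\beta^2u_0+B+\frac{\beta^5L}{K\sigma}\Big).$$

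Finally, $u_0\le2\beta^2/(K^{3/2}\sigma^2)$ and $n_0\le C\beta^3/(K\sigma^2)$. Since $\sqrt{L/K}\le L/K$, we get $B\le C\beta^6L/(K\sigma)$, and the theorem follows. ∎

## C Detailed Proof of Theorem 3

Put $p=1/(8K)$, so that $\sigma\le p/4$. A *noise vector* has independent coordinates uniform on $[-\sigma/2,\sigma/2]$.

We use two elementary facts. If all entries of $w$ are at most $1/(2K)$, the swapping argument in Lemma 1 gives

$$g(A,w)\ge\tfrac12\sum_{(a,b)}\gamma.\tag{12}$$

For $y\in[p/2,1/2]$ we have $y(1-y)\ge p/4$, and hence

$$\mathrm{KL}(x,y)\le\frac{(x-y)^2}{y(1-y)}\le\frac{4(x-y)^2}p.\tag{13}$$

Both constructions concatenate independent episodes, and leftover slots extend the last segment. It suffices to bound the regret in one episode, given the earlier history.

### C.1 Proof of Part (a)

The grouping follows Lattimore et al. (2018) and Vial et al. (2022). Use $N$ episodes of length $n=\lfloor T/N\rfloor$, each a single segment. Set

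$$s=\max\big\{2K\sigma,\ \min\{1/8,\sqrt{L/n}\}\big\},\qquad\delta=s/K\in[2\sigma,p].$$

Form $K$ disjoint groups of $G=\lfloor L/K\rfloor\ge2$ items, and choose one special item uniformly in each. Give special items the value $p+\delta$ and all other items the value $p$. Add a noise vector and condition on it.

The special items form the optimal set. In any list, the number of missing special items equals the number of displayed ordinary items. By (12), the gap is at least $\delta/8$ times the sum of these two numbers.

Consider the first $n'=\min\{n,\lceil pG/(32\delta^2)\rceil\}$ slots. Fix a group and condition on the special items of the other groups. Order the displays of this group's items by slot and then by position. Let $E_\ell$ be the event that item $\ell$ accounts for more than $n'/2$ of the first $n'$ such displays, using all of them if there are fewer. These events are disjoint.

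If $\ell$ is special and $E_\ell$ fails, then either $\ell$ is missing at least $n'/2$ times, or ordinary items of the group are displayed at least $n'/2$ times.

Let $P_\ell$ be the law when $\ell$ is special, and $P_0$ the law when this group has no special item. Stop both just before the feedback of the slot containing the $n'$th display, or of slot $n'$ if that comes first. Every $E_\ell$ is then determined, and at most $n'-1$ observations of the group have been made. By the chain rule and (13),

$$\sum_\ell\mathrm{KL}(P_0\|P_\ell)\le4\delta^2(n'-1)/p.$$

The inequalities of Pinsker and Jensen give

$$\frac1G\sum_\ell P_\ell(E_\ell)\le\frac1G+\sqrt{\frac{2\delta^2(n'-1)}{pG}}\le\frac34.$$

Summing over groups, the episode has expected regret at least

$$\frac{K\delta n'}{64}\ge c\min\{ns,L/s\}\ge c\min\Big\{n,\sqrt{nL},\frac L{K\sigma}\Big\}.$$

The change-points are deterministic, so announcing them does not help. Summing over episodes proves (a). ∎

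### C.2 Proof of Part (b)

We hide a jump in a rarely displayed item, as in Garivier and Moulines (2011). The additional task is to show that the accompanying noise does not reveal the change, even under adaptive sampling.

**Construction.** Use $\lfloor N/2\rfloor$ episodes of length $n=\lfloor T/\lfloor N/2\rfloor\rfloor$. Set

$$D_*=\min\Big\{n,\sqrt{npL},\frac p{4\sqrt K\sigma^2}\Big\},\qquad D=\lceil D_*\rceil.$$

Give items $1,\dots,K-1$ the value $3p$ and item $K$ the value $2p$. Give the remaining items, called *outsiders*, the value $p$. Add a noise vector and call the result $w$.

With probability $1/2$, keep $w$ throughout the episode. Otherwise choose an outsider $\ell$ and one of the first $\lfloor n/D\rfloor$ disjoint windows of length $D$, uniformly and independently. At the start of this window, draw a fresh noise vector $V$ and switch to $w+V$, except that item $\ell$ receives the value $3/4+V(\ell)$.

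This adversary is oblivious and $\sigma$-smooth. For $\sigma=0$, every suboptimal item has $w(a)/\Delta_a\le2$ both before and after the jump, so $H_\epsilon\le3L$.

After the jump, all entries other than that of $\ell$ are at most $1/(2K)$. Replacing any item of a list by $\ell$ shows that every list omitting $\ell$ has gap at least $1/10$.

**The noise is hard to detect.** Condition on $w$, the window, and the history before it. Let $P_0$ and $P_1$ be the laws of the interaction in the window under $w$ and under $w+V$, respectively. In $P_1$ there is no jump, and $V$ is averaged out.

Under $P_1$ the likelihood factorizes over items, so the posterior of $V$ is a product measure. Let $\mu_t$ be its mean after $t$ slots, with $\mu_0=0$. The next feedback then has the cascade law with vector $w+\mu_t$. By (13), its conditional divergence from the law under $P_0$ is at most $4\|\mu_t\|_2^2/p$.

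Suppose that item $a$ is observed, with outcome $z\in\{0,1\}$. Let $y=w(a)+\mu_t(a)$, and let $\nu\le\sigma^2/4$ be the posterior variance of $V(a)$. By Bayes' rule, its posterior mean changes by

$$\frac{\nu(z-y)}{y(1-y)}.$$

This increment has mean zero and second moment $\nu^2/(y(1-y))\le\sigma^4/(4p)$. At most $K$ items are observed per slot, so $\mathbb E_1\|\mu_t\|_2^2\le Kt\sigma^4/(4p)$. The chain rule gives

$$\mathrm{KL}(P_1\|P_0)\le\frac{K\sigma^4D(D-1)}{2p^2}\le\frac{K\sigma^4D_*^2}{p^2}\le\frac1{16}.$$

By Pinsker's inequality, the total variation distance between $P_0$ and $P_1$ is at most $1/4$.

**The policy must explore or miss the jump.** Let $R_0$ be the expected regret of the episode when no change occurs. By (12), each display of an outsider then costs at least $p/4$. So, without a change, the random outsider is displayed in the random window with probability at most

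$$\frac{4R_0}{p\lfloor n/D\rfloor(L-K)}\le\frac{16R_0D}{npL}.$$

If $R_0\ge npL/(64D)$, then $R_0\ge cD_*$. Indeed, $npL\ge1/4$ implies $D\le2\sqrt{npL}$.

Otherwise the probability above is at most $1/4$. Under $P_1$, averaged in the same way, it is at most $1/2$. The interaction with the jump has the same law as under $P_1$ until $\ell$ is first displayed. Hence, given a change, $\ell$ is missed throughout the window with probability at least $1/2$, at a cost of at least $D/10$.

In either case the episode has expected regret at least $cD_*$. Substituting $p=1/(8K)$ and summing over episodes proves (b). ∎
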